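\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\W}{\mathbb W}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\VCL}{\mathrm{VCL}}
\newcommand{\hp}{\widehat\pi}
\newcommand{\he}{\widehat\eta}

\title{Policy Learning at the Rawlsian Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\alpha$-expected welfare of a treatment policy tends to its Rawlsian welfare as $\alpha\to0$. We determine, for every measurable policy class, how far toward this limit a sample of size $n$ can take a planner. Exactly three cases occur: regret can be made to vanish along every sequence $\alpha_n\to0$, along precisely those with $n\alpha_n\to\infty$, or along none. We characterize each case, and prove the same trichotomy for a general family of criteria that includes quantile, extended Gini and Kolm--Pollak welfare. We also characterize the classes over which Rawlsian welfare itself can be learned. The positive results need neither unconfoundedness nor nuisance estimates, only treatment probabilities in $[\kappa,1-\kappa]$ given the potential outcomes. For a class of VC dimension $v$, we construct a rule that announces a floor no lower than the optimal one and leaves an expected fraction of at most $(2v+1)/(\kappa(n+1))$ of the population below it. The constant is optimal within a factor of two.
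\end{abstract}

\section{Introduction}

\subsection{Motivation}

A planner who follows the difference principle of Rawls (2001) ranks policies by the outcome of the worst-off person. Fan, Qi and Xu (2025) bring this principle into policy learning through the $\alpha$-expected welfare $\W_\alpha$, the mean outcome of the lowest $\alpha$-fraction of the population. Their criterion is utilitarian at $\alpha=1$ and becomes Rawlsian as $\alpha\to0$. Their guarantees for $\alpha$-expected welfare maximization ($\alpha$-EWM), however, hold $\alpha$ fixed, and the constant in their regret bound diverges in the limit. This leaves open how Rawlsian a planner who relies on data can be.

There are two obstacles. The first is familiar from classification. An estimated eligibility cutoff is never exactly right, so some people receive the wrong treatment. A utilitarian planner can neglect them when they are few, but a Rawlsian planner cannot.

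The second obstacle comes from the welfare objective. The best attainable floor is unknown, so a consistent rule must eventually adopt any policy that appears to raise the floor, however slightly. When it does so, it cannot exclude that the policy ruins a fraction of order $1/n$ of the population. We show that a single population can contain infinitely many such traps. This happens for every infinite policy class, including those for which a classifier would eventually make no errors at all.

\subsection{Main Contributions}

First, we classify all policy classes (Theorem \ref{thm:tri}). The classification uses the Vapnik--Chervonenkis--Littlestone (VCL) trees defined in Section \ref{sec:classes}. For $\alpha$-expected welfare it reads as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Policy class & Example & Attainable $\alpha_n\to0$\\
\hline
Finite & a fixed menu & all\\
Infinite, no infinite VCL tree & linear rules & those with $n\alpha_n\to\infty$\\
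Infinite VCL tree & trees of unbounded depth & none\\
\hline
\end{tabular}
\end{center}
No other threshold occurs. The theorem covers any sequence of monotone criteria that approaches Rawlsian welfare in the sense of Definition \ref{def:path}. For instance, in the middle case a planner can learn to maximize the expected outcome of the worst-off among $N\to\infty$ people if and only if $n/N\to\infty$. The experiment must be much larger than the population it serves.

Second, we settle the endpoint $\alpha=0$ (Theorem \ref{thm:end}). Rawlsian welfare can be learned by some rule if and only if it is learned by maximizing the smallest observed outcome. We give the exact condition on the class. It fails for linear rules and decision trees with a continuous covariate.

Third, we construct rules that announce a floor together with a policy, and bound in finite samples the fraction of people who fall below it (Theorems \ref{thm:vc} and \ref{thm:gen}). The bounds have no logarithmic factor and allow selection on unobservables. We also determine, class by class, the smallest fraction that can be guaranteed, up to constants (Theorem \ref{thm:inf}).

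Fourth, we study rules whose output must belong to the class (Section \ref{sec:proper}). For linear rules and trees, explicit rules of this kind reach the threshold $1/n$. By contrast, inverse propensity weighted $\alpha$-EWM with ties broken by estimated mean welfare is consistent for these classes if and only if $n\alpha_n/\log n\to\infty$.

Section 2 sets up the problem. Sections 3, 4 and 5 treat estimation, regret and inference. Section 6 treats rules that stay within the class, and Section 7 concludes. The longer proofs are in the Appendix.

\subsection{Related Literature}

\paragraph{Distributional policy learning.}
Following Kitagawa and Tetenov (2018), statistical guarantees have been obtained for rank-dependent welfare (Kitagawa and Tetenov, 2021), quantiles (Wang et al., 2018), lower-tail means (Qi, Pang and Liu, 2023; Fan, Qi and Xu, 2025), and general nonlinear criteria (Terschuur, 2025; Ai, Wu and Zhang, 2026). Wan, Li and Wu (2026) give minimax rates, up to logarithmic factors, for Lipschitz risk functionals. Rawlsian welfare is not such a functional. Moreover, a minimax lower bound lets the distribution change with $n$, whereas our regret lower bounds exhibit one distribution under which regret never converges to zero. The scale $n\alpha_n\asymp1$ is familiar from extremal quantile regression (Chernozhukov, 2005). Theorem \ref{thm:tri} shows that it governs policy choice in only one of the three cases.

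\paragraph{Universal learning.}
The closest work is Bousquet et al.\ (2021). They show that realizable classification has exponential, linear or arbitrarily slow learning curves, according to the presence of infinite Littlestone and VCL trees. Bousquet et al.\ (2023) introduce the VCL dimension, and Hanneke and Xu (2024) use eluder sequences to study empirical risk minimization. We borrow these notions. From the first paper we also take the conversion of a game strategy into a forbidden pattern, its combination with the predictor of Haussler, Littlestone and Warmuth (1994), and the random-branch lower bound.

If the floor were known, our problem would reduce to theirs. The unknown floor changes the answer, since Littlestone trees no longer mark a boundary. It calls for two further ingredients. One is a choice of floor that is stable under deletion of an observation, for which we adapt fixed-sequence testing. The other is the sequence of traps described above, which is related to the arguments of Bahadur and Savage (1956) and Blum and Blum (1975).

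\paragraph{Tolerance limits and scenario optimization.}
For a single policy, an announced floor is a tolerance limit (Wilks, 1941). Calafiore and Campi (2005) bound the expected violation probability of a sampled convex program by its dimension divided by $n+1$. Theorem \ref{thm:vc} gives a bound of this form for every VC class. Section \ref{sec:proper} uses stable sample compression and coupon-collector lower bounds, as developed for classification by Auer and Ortner (2007) and Bousquet et al.\ (2020).

\medskip
We write $\delta_y$ for the point mass at $y$, $(u)_-=\min(u,0)$, $(u)_+=\max(u,0)$ and $[n]=\{1,\dots,n\}$. Dominance always means first-order stochastic dominance.

\section{The Rawlsian Floor and Rawlsian Paths}

We observe i.i.d.\ copies $Z_i=(X_i,A_i,Y_i)$, $i\in[n]$, of covariates $X$ in a Polish space $\cX$, a treatment $A\in\{0,1\}$ and an outcome $Y=Y(A)$. A policy is a map $\pi:\cX\to\{0,1\}$. Let $F_\pi$ be the distribution function of $Y(\pi)=Y(\pi(X))$, so that $F_\pi(\eta-)=\PP(Y(\pi)<\eta)$. Define
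\[
\W_\alpha(\pi)=\frac1\alpha\int_0^\alpha F_\pi^{-1}(t)\,dt\quad(0<\alpha\le1),\qquad \W_0(\pi)=\operatorname{ess\,inf}Y(\pi).
\]
A \emph{rule} maps the sample, and possibly an independent randomizer, to a policy $\hp_n$. It competes with a nonempty class $\Pi$. Its output need not lie in $\Pi$, except in Section \ref{sec:proper}. Policies and rules are universally measurable.

\subsection{The Floor and Its Identification}

\begin{assumption}\label{a:sel}
$Y(0),Y(1)\in[0,1]$, and $\kappa\le\PP(A=1\mid X,Y(0),Y(1))\le1-\kappa$ for a fixed $\kappa\in(0,1/2]$.
\end{assumption}

\begin{assumption}\label{a:meas}
$\Pi=\{\pi_\theta:\theta\in\Theta\}$, where $\Theta$ is Polish and $(\theta,x)\mapsto\pi_\theta(x)$ is Borel.
\end{assumption}

Both assumptions are maintained throughout. Let $\cP_\kappa$ be the set of laws that satisfy Assumption \ref{a:sel}. It contains the unconfounded designs with strong overlap, and it also permits bounded selection on unobservables. Its subset $\cP_{1/2}$ consists of experiments in which treatment is assigned by a fair coin. The negative results in Sections 4--6 use only $\cP_{1/2}$ and do not need Assumption \ref{a:meas}.

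\begin{definition}
The \emph{optimal floor} is $\Phi=\Phi(P)=\sup\{\eta\in[0,1]:\inf_{\pi\in\Pi}F_\pi(\eta-)=0\}$.
\end{definition}

Assumption \ref{a:sel} gives, for every policy and every $\eta$,
\begin{equation}\label{eq:id}
\kappa F_\pi(\eta-)\le\PP(A=\pi(X),\,Y<\eta)\le F_\pi(\eta-).
\end{equation}
Hence $\Phi$ is identified, even though $\W_\alpha(\pi)$ for fixed $\alpha>0$ need not be.

An observation $(x,a,y)$ with $y<\eta$ is a \emph{warning at level $\eta$}: it shows that treatment $a$ can leave a person with covariates $x$ below $\eta$. We give each observation the \emph{label} $1-a$, and say that $\pi$ \emph{fits} it if $\pi(x)=1-a$. A list of observations is \emph{realizable} if some $\pi\in\Pi$ fits all of them.

\begin{lemma}\label{lem:real}
Almost surely, for every $n$, the warnings at level $\Phi$ among $Z_1,\dots,Z_n$ are realizable.
\end{lemma}
\begin{proof}
For rational $\eta<\Phi$, the warnings at level $\eta$ fail to be realizable with probability at most $n\inf_\pi F_\pi(\eta-)=0$. Finitely many outcomes below $\Phi$ all lie below some such $\eta$.
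\end{proof}

\subsection{Criteria That Approach Rawlsian Welfare}

Let $\cW_n$ be Borel maps from distributions on $[0,1]$ to $[0,1]$, and put
\[
w_n(t;a,b)=\cW_n\big(t\delta_a+(1-t)\delta_b\big).
\]

\begin{definition}\label{def:path}
The sequence $(\cW_n)$ is a \emph{Rawlsian path} if, for all $\eta\in[0,1]$:
\begin{itemize}
\item[(R1)] each $\cW_n$ is nondecreasing with respect to dominance, and $\cW_n(\delta_\eta)=\eta$;
\item[(R2)] $\lim_{t\downarrow0}w_n(t;0,\eta)=\eta$ for each $n$;
\item[(R3)] $\lim_{n\to\infty}w_n(t;\eta,1)=\eta$ for each $t\in(0,1]$.
\end{itemize}
The path is \emph{tolerant} if $w_n(c/n;0,\eta)\to\eta$ for every $c>0$ and $\eta\in(0,1)$.
\end{definition}

By (R3), every group of fixed positive size eventually has full priority. Tolerance means that, in a population as large as the sample, the criterion can overlook any bounded number of people. The following are Rawlsian paths when $0<\alpha_n\to0$, $N_n\to\infty$ and $\gamma_n\to\infty$.
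\begin{center}
\begin{tabular}{lll}
\hline
Criterion & $w_n(t;0,\eta)$ & Tolerant if and only if\\
\hline
$\alpha_n$-expected welfare & $\eta(1-t/\alpha_n)_+$ & $n\alpha_n\to\infty$\\
Quantile, $F^{-1}(\alpha_n)$ & $\eta\one\{t<\alpha_n\}$ & $n\alpha_n\to\infty$\\
Extended Gini, $\int_0^1(1-F)^{N_n}$ & $\eta(1-t)^{N_n}$ & $n/N_n\to\infty$\\
Kolm--Pollak, $-\gamma_n^{-1}\log\E e^{-\gamma_nY}$ & $-\gamma_n^{-1}\log(t+(1-t)e^{-\gamma_n\eta})$ & $\limsup\gamma_n/\log n\le1$\\
\hline
\end{tabular}
\end{center}
The extended Gini criterion is the expected minimum of $N_n$ independent outcomes. The last row follows from $w_n(c/n;0,\eta)=\min\{\eta,\gamma_n^{-1}\log n\}+O(\gamma_n^{-1})$.

\begin{lemma}\label{lem:bench}
Along every Rawlsian path, $\Phi\le\sup_{\pi\in\Pi}\cW_n(F_\pi)\to\Phi$.
\end{lemma}
\begin{proof}
If $\eta<\Phi$ and $t>0$, some $F_\pi$ dominates $t\delta_0+(1-t)\delta_\eta$. Apply (R1) and (R2). If $\Phi<\eta\le1$, then $t=\inf_\pi F_\pi(\eta-)>0$, and $t\delta_\eta+(1-t)\delta_1$ dominates every $F_\pi$. Apply (R1) and (R3).
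\end{proof}

A rule \emph{attains} a path if, for every $P\in\cP_\kappa$ and $\epsilon>0$,
\begin{equation}\label{eq:attain}
\PP(\mathrm{Reg}_n>\epsilon)\to0,\qquad\text{where}\quad\mathrm{Reg}_n=\sup_{\pi\in\Pi}\cW_n(F_\pi)-\cW_n(F_{\hp_n}).
\end{equation}
A path is \emph{attainable} if some rule attains it.

\subsection{Policy Classes and Examples}\label{sec:classes}

\begin{definition}[Bousquet et al., 2021, 2023]
Let $\mathbf d=(d_1,d_2,\dots)$ be positive integers. An \emph{infinite $\mathbf d$-tree} assigns to each history $b_{<t}=(b_1,\dots,b_{t-1})$, with $b_u\in\{0,1\}^{d_u}$, a tuple $x(b_{<t})\in\cX^{d_t}$. For every $(b_1,\dots,b_t)$, some $\pi\in\Pi$ must satisfy $\pi(x(b_{<u}))=b_u$ coordinatewise for all $u\le t$. An \emph{infinite VCL tree} has $d_t=t$. The dimension $\VCL(\Pi)$ is the supremum of the $d$ for which there is an infinite tree with $d_t\equiv d$, and is $0$ if there is none.
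\end{definition}

Clearly $\VCL(\Pi)\le\VC(\Pi)$. An infinite VCL tree contains an infinite $\mathbf d$-tree for every $\mathbf d$. To see this, keep $d_t$ points at each of a sequence of sufficiently deep levels, and set all other labels to zero.

\begin{example}
Linear rules, trees of fixed depth and ReLU networks of fixed size have finite VC dimension, and so have no infinite VCL tree. Trees of unbounded depth on $\mathbb R^p$ shatter every finite set, and so have one.
\end{example}

\begin{example}
Coordinatewise nondecreasing policies on $\mathbb N^p$, $p\ge2$, have infinite VC dimension but VCL dimension $0$. By compactness, an infinite tree would yield a distinct nondecreasing policy for each of uncountably many branches. There are only countably many such policies, since each has finitely many minimal treated points (Dickson's lemma).
\end{example}

\begin{example}
Let $\Pi$ consist of the policies that, for some $k\in\mathbb N$, treat a union of at most $k$ intervals inside $(k,k+1)$. Running $k$ bisections in parallel shows that $\VCL(\Pi)=\infty$. There is no infinite VCL tree, because one treated point confines the policy to a VC class.
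\end{example}

\section{Estimation with a Finite-Sample Guarantee}

A \emph{floor rule} reports a policy $\hp_n$ and a floor $\he_n\in[0,1]$. Its \emph{breach rate} is
\[
\rho_n=\sup_{P\in\cP_\kappa}\E\,F_{\hp_n}(\he_n-),
\]
the largest possible probability that a new person falls below the announced floor. The rule is \emph{floor-consistent} if $\PP(\he_n\ge\eta)\to1$ for every $P\in\cP_\kappa$ and $\eta<\Phi(P)$.

\subsection{Filters and a Preliminary Lemma}

A \emph{filter of order $D$} is a universally measurable map $g:\cX^D\to\{0,1\}^D$. It names one forbidden labeling of each $D$-tuple. A \emph{match} is a $D$-tuple of observations with distinct covariates $x_1,\dots,x_D$ and labels $g(x_1,\dots,x_D)$. A \emph{conflict} is a pair of observations with equal covariates and different labels. A \emph{witness} against $g$ is a match or, if $D\ge2$, a conflict. A witness has at most $D$ entries. When $D=1$ every conflict contains a match, so a witness-free list never contains a conflict.

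We use the following result of Haussler, Littlestone and Warmuth (1994). Let $H\subseteq\{0,1\}^m$ have VC dimension at most $d$, and join two members of $H$ when they differ in exactly one coordinate. Then the edges can be oriented so that every out-degree is at most $d$.

\begin{lemma}\label{lem:oig}
For each filter $g$ of order $D$ there is a permutation-invariant map $L_g$ from finite witness-free lists to policies with the following property. In any such list, at most $D-1$ entries are not fitted by the policy that $L_g$ computes from the other entries.
\end{lemma}
\begin{proof}
For finite $S\subset\cX$, let $H(S)$ be the set of labelings of $S$ that contain no match. It shatters no $D$ points. Sort $S$ by a fixed Borel linear order on $\cX$, and take the lexicographically first orientation of $H(S)$ with out-degrees at most $D-1$.

A witness-free list defines a labeling $f_0$ of its set $S_0$ of covariate values. At $x\in S_0$, the policy assigns $f_0(x)$. At $x\notin S_0$, consider the extensions of $f_0$ in $H(S_0\cup\{x\})$. If there is exactly one, use its label at $x$. If there are two, use the head of the edge joining them. If there is none, assign $0$.

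Now let a witness-free list define $f\in H(S)$, and delete an entry with covariates $x$. If another entry has the same covariates, the deleted entry is fitted. Otherwise the policy at $x$ is computed from $H(S)$. It errs only if the edge in direction $x$ leaves $f$, and at most $D-1$ edges do.
\end{proof}

\subsection{Classes of Finite VC Dimension}

The natural floor is the highest level at which the warnings are realizable. That level may depend on arbitrarily many observations. We use a relaxation that depends on at most $v+1$ of them, where $v=\VC(\Pi)<\infty$.
\begin{enumerate}
\item[(a)] Let $g(x_1,\dots,x_{v+1})$ be the lexicographically first labeling that no policy in $\Pi$ produces. By Assumption \ref{a:meas}, $g$ is universally measurable.
\item[(b)] The \emph{height} of a witness is its largest outcome. Let $\he_n$ be the least height of a witness against $g$ in the sample, or $1$ if there is none.
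\item[(c)] The warnings at level $\he_n$ are witness-free. Apply $L_g$ to them to obtain $\hp_n$.
\end{enumerate}

\begin{theorem}\label{thm:vc}
For every $n$ and $P\in\cP_\kappa$, this rule satisfies $\he_n\ge\Phi$ almost surely, and
\[
\rho_n\le\frac{2v+1}{\kappa(n+1)}.
\]
Consequently $\E\,\W_\alpha(\hp_n)\ge\Phi\big(1-\frac{2v+1}{\kappa\alpha(n+1)}\big)$ for every $\alpha\in(0,1]$.
\end{theorem}
\begin{proof}
No witness is realizable. By Lemma \ref{lem:real}, every witness therefore has height at least $\Phi$.

Draw $n+1$ observations, and let $(\hp^{-i},\he^{-i})$ be the output computed without $Z_i$. Call $i$ an \emph{error} if $A_i=\hp^{-i}(X_i)$ and $Y_i<\he^{-i}$. By exchangeability and \eqref{eq:id},
\begin{equation}\label{eq:loo}
\E\,F_{\hp_n}(\he_n-)\le\frac{\E[\text{number of errors}]}{\kappa(n+1)}.
\end{equation}
Let $\bar\eta$ be the floor computed from all $n+1$ observations. Let $T$ be a witness of least height, with $T=\emptyset$ if there is none. For $i\notin T$ we have $\he^{-i}=\bar\eta$. Lemma \ref{lem:oig}, applied to the warnings at level $\bar\eta$, shows that at most $v$ such indices are errors. Since $|T|\le v+1$, there are at most $2v+1$ errors.

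The last claim follows from $\he_n\ge\Phi$ and the inequality
\begin{equation}\label{eq:lb}
\W_\alpha(\pi)\ge\eta\big(1-F_\pi(\eta-)/\alpha\big),
\end{equation}
applied at $\eta=\Phi$.
\end{proof}

The rule uses neither $\alpha$ nor $\kappa$, and the theorem allows $\Pi$ to change with $n$.

\begin{remark}[Optimality of the constant]
Among rules with $\he_n\ge\Phi$ almost surely for all $P$, the constant $2v+1$ cannot be reduced below $v+1$. Let $\Pi$ consist of the policies that treat at most $v$ points of $[0,1]$. Let $X$ be uniform, $Y(0)=X$ and $Y(1)=0$, and let $A$ be independent with $\PP(A=0)=\kappa$. Any realized sample has positive probability under another law in $\cP_\kappa$, supported on the sampled covariates, whose unobserved potential outcomes equal $1$. The optimal floor of that law is at least the $(v+1)$th smallest control outcome, read as $1$ if there are too few controls. Hence so is $\he_n$. Under the original law $F_\pi(\eta-)\ge\eta$ for every policy. With $N\sim\mathrm{Bin}(n,\kappa)$, we obtain $\rho_n\ge\E\min\{1,(v+1)/(N+1)\}\sim(v+1)/(\kappa n)$.
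\end{remark}

\subsection{General Classes}

When $\VC(\Pi)=\infty$, the filter must also be learned. Consider the following game. In round $t$, nature names $x_t\in\cX^{d_t}$ and the planner answers $b_t\in\{0,1\}^{d_t}$. The planner wins if, after finitely many rounds, no policy in $\Pi$ agrees with all the answers.

Theorem B.1 of Bousquet et al.\ (2021) concerns games in which nature's moves lie in Polish spaces, the planner's moves lie in countable sets, and the planner's winning set is coanalytic and decided after finitely many rounds. It states that one of the players has a universally measurable winning strategy. Assumption \ref{a:meas} ensures these conditions. A winning strategy for nature is an infinite $\mathbf d$-tree. So if there is no such tree, the planner has a universally measurable winning strategy. After any history of $t-1$ rounds, this strategy is a filter of order $d_t$.

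Enumerate the rationals in $(0,1)$ as $q_1,q_2,\dots$, and fix integers $D_n\ge0$.
\begin{enumerate}
\item[(a)] For each $j\le n$, play a separate game on the odd-numbered observations. Read them in consecutive disjoint blocks whose length is the order of the current filter. If a block consists of warnings at level $q_j$ and is a match, record its covariates and labels as the next round. Otherwise discard it. Let $g_{j,n}$ be the filter in force when the data run out.
\item[(b)] \emph{Admit} $j$ if the odd-numbered warnings at level $q_j$ are realizable and $g_{j,n}$ has order at most $D_n$.
\item[(c)] An admitted $j$ is \emph{refuted} if the even-numbered warnings at level $q_j$ contain a witness against $g_{j,n}$. Among the admitted indices that precede every refuted index, select the one with the largest $q_j$.
\item[(d)] Set $\he_n=q_j$, and obtain $\hp_n$ by applying $L_{g_{j,n}}$ to the even-numbered warnings at level $q_j$. If no index is selected, set $\he_n=0$ and $\hp_n\equiv0$.
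\end{enumerate}
Stopping at the first refutation is what avoids a penalty for searching over many floors.

\begin{theorem}\label{thm:gen}
Suppose that $\Pi$ has no infinite $\mathbf d$-tree and that $\liminf_nD_n\ge d_t$ for every $t$. Then this rule is floor-consistent, and $\rho_n\le4D_n/(\kappa n)$ for every $n$.
\end{theorem}

The proof is in Appendix \ref{app:gen}.

\section{Asymptotic Regret near the Rawlsian Limit}

\subsection{The Trichotomy}

\begin{theorem}\label{thm:tri}
Let $(\cW_n)$ be a Rawlsian path.
\begin{enumerate}
\item[(i)] If $\Pi$ is finite, the path is attainable.
\item[(ii)] If $\Pi$ is infinite and has no infinite VCL tree, the path is attainable if and only if it is tolerant. If in addition $\VCL(\Pi)<\infty$, a single rule attains all tolerant paths.
\item[(iii)] If $\Pi$ has an infinite VCL tree, the path is not attainable.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:tri}. Part (iii) applies to the class of all policies on an infinite covariate space. Thus no rule is consistent for first-best $\alpha_n$-expected welfare under all distributions, however slowly $\alpha_n$ tends to zero.

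\subsection{The Endpoint}

Rawlsian welfare violates (R2), and $\sup_\Pi\W_0$ can be smaller than $\Phi$. The endpoint therefore needs its own statement.

An \emph{eluder sequence} consists of points $x_k$, labels $b_k$ and policies $\pi_k\in\Pi$, for $k\ge1$, such that
\[
\pi_k(x_j)=b_j\quad(j<k),\qquad\pi_k(x_k)\ne b_k.
\]
Its points are necessarily distinct. It is \emph{centered} if some $\pi\in\Pi$ has $\pi(x_k)=b_k$ for all $k$. An \emph{empirical maximin rule} maximizes $\min\{Y_i:A_i=\pi(X_i)\}$ over $\pi\in\Pi$, with $\min\emptyset=1$.

\begin{theorem}\label{thm:end}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] Some rule satisfies $\PP(\W_0(\hp_n)<\sup_\Pi\W_0-\epsilon)\to0$ for all $P\in\cP_{1/2}$ and $\epsilon>0$.
\item[(ii)] Every empirical maximin rule satisfies $\W_0(\hp_n)\to\sup_\Pi\W_0$ almost surely, for all $P\in\cP_\kappa$.
\item[(iii)] $\Pi$ has no centered eluder sequence.
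\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:end}.

\begin{remark}
Cutoff rules $\one\{x\le c\}$ on $\mathbb R$ violate (iii): take $x_k=1/k$ and $b_k=0$. The infinite class $\{\one\{x\le k\}:k\in\mathbb N\}$ on $\mathbb N$ satisfies (iii), since the points of a centered sequence that lie above the center's cutoff must decrease. Adding the single policy that treats everyone makes Rawlsian welfare unlearnable: take $x_k=k+1$ and $b_k=1$.
\end{remark}

\section{Inference for the Optimal Floor}

A finite sample cannot certify that nobody falls below a positive floor. It can support the statement that a new person falls below $\he_n$ with probability at most $\rho_n$. This statement is valid for every $n$ and $P$, whether or not the optimal policy is unique. The next theorem says how strong it can be made if the announced floor is to reach the optimum.

\begin{theorem}\label{thm:inf}
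Let $d=\VCL(\Pi)$.
\begin{enumerate}
\item[(i)] If $d<\infty$, some floor-consistent rule has $n\rho_n\le4(d+1)/\kappa$ for all $n$, and every floor-consistent rule has $\liminf_nn\rho_n\ge(d+1)/512$.
\item[(ii)] Suppose that $d=\infty$ and that there is no infinite VCL tree, and let $r_n>0$. A floor-consistent rule with $\rho_n\le r_n$ for all $n$ exists if and only if $nr_n\to\infty$.
\item[(iii)] If there is an infinite VCL tree, no floor-consistent rule has $\rho_n\to0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:inf}. A guarantee of order $1/n$ that holds uniformly over distributions is thus available for some classes of infinite VC dimension, such as the monotone policies of Example 2.

\section{Rules That Stay Within the Policy Class}\label{sec:proper}

When $\Pi$ represents a legal or administrative constraint, the chosen policy must belong to it. The negative results above continue to apply. We now ask when the positive ones do.

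\subsection{Linear Rules and Decision Trees}

A \emph{stable solver of size $s$} is a measurable, permutation-invariant map on finite lists of observations. It returns a policy in $\Pi$ that fits the list, or correctly reports that none exists. In addition, every list has at most $s$ \emph{marked} entries such that deleting any one unmarked entry leaves the output unchanged.

Given such a solver, let $\he_n$ be the highest level in $[0,1]$ at which the warnings are realizable, and let $\hp_n$ be the solver's output on those warnings. This is an empirical maximin rule with a particular way of breaking ties.

\begin{theorem}\label{thm:stable}
This rule has $\hp_n\in\Pi$, $\he_n\ge\Phi$ almost surely, and $\rho_n\le2s/(\kappa(n+1))$. It attains every tolerant path. On $\mathbb R^p$, linear rules $\one\{\beta_0+\beta'x>0\}$ have a stable solver of size $p+2$. Trees with at most $L$ successive coordinate splits have one of size $2(3p)^L$.
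\end{theorem}

For linear rules, the procedure is a bisection over the observed outcomes, with one linear program at each step, followed by one convex quadratic program.

\subsection{Comparison with $\alpha$-EWM}

In this subsection $\kappa=1/2$, and the path is $\alpha_n$-expected welfare with $0<\alpha_n\to0$. The inverse propensity weighted form of the objective of Fan, Qi and Xu (2025) is
\[
\widehat V(\pi,\eta)=\eta+\frac2{n\alpha_n}\sum_{i=1}^n\one\{A_i=\pi(X_i)\}(Y_i-\eta)_-.
\]
By $\alpha_n$-EWM we mean a maximizer over $\Pi\times[0,1]$. Those authors suggest resolving ties in favor of mean welfare. We call the sample version \emph{mean tie-breaking}: among the maximizing policies, choose one with the largest $\sum_i\one\{A_i=\pi(X_i)\}Y_i$.

\begin{theorem}\label{thm:ewm}
\leavevmode
\begin{enumerate}
\item[(i)] If $\VC(\Pi)<\infty$ and $n\alpha_n/\log n\to\infty$, then $\alpha_n$-EWM attains the path, however ties are broken.
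\item[(ii)] Suppose there are distinct points $x_0,x_1,\dots$ and policies $\pi_j\in\Pi$, $j\ge1$, with $\pi_j(x_i)=\one\{i=j\}$. If $n\alpha_n/\log n\not\to\infty$, then $\alpha_n$-EWM with mean tie-breaking does not attain the path.
\item[(iii)] There is a class of VC dimension one such that, if $n\alpha_n/\log n\not\to\infty$, no rule with values in the class attains the path.
\end{enumerate}
\end{theorem}

The condition in (ii) holds for linear rules on $\mathbb R^2$, using points on a circle. It also holds for trees with two successive splits, using isolated points on a line. For these classes, Theorem \ref{thm:stable} reaches strictly further toward the Rawlsian limit than $\alpha$-EWM with mean tie-breaking. Part (iii) shows that the rule of Theorem \ref{thm:vc} must sometimes leave the class. Both theorems of this section are proved in Appendix \ref{app:proper}.

\section{Concluding Remarks}

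How Rawlsian a planner can be depends on the policy class in only three ways. With a finite menu there is no limit. With an infinite class that has no infinite VCL tree, a criterion can be learned exactly when it can overlook a bounded number of people in a population as large as the sample. With any richer class, no approach to the Rawlsian limit can be learned. Where learning is possible, it survives bounded selection on unobservables.

Three questions remain open. We have not classified all policy classes under the requirement that the output lie in the class. The constant in Theorem \ref{thm:vc} is known only to lie between $v+1$ and $2v+1$. Finally, the general rules of Section 3 need not be computationally efficient, and it would be useful to know which classes admit efficient ones.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:gen}}\label{app:gen}

\emph{Breach rate.} We may assume $D_n\ge1$, since otherwise $\he_n=0$. Condition on the odd-numbered observations, which fixes the admitted indices and their filters. Add one fresh observation to the $m=\lfloor n/2\rfloor$ even-numbered ones, and define errors as in the proof of Theorem \ref{thm:vc}.

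Run step (c) on all $m+1$ observations. Let $T$ be a witness for the first refuted index, with $T=\emptyset$ if there is none. Then $|T|\le D_n$. Deleting an observation outside $T$ leaves that index refuted and creates no new refutation, so the selected index does not change. By Lemma \ref{lem:oig}, at most $D_n-1$ observations outside $T$ are errors. As in \eqref{eq:loo},
\[
\rho_n\le\frac{2D_n-1}{\kappa(m+1)}\le\frac{4D_n}{\kappa n}.
\]

\emph{Floor consistency.} Extend the sample to an infinite sequence and fix $j$. Let $G_j$ be the event that every finite list of odd-numbered warnings at level $q_j$ is realizable. Outside $G_j$, the index $j$ is not admitted once $n$ is large.

On $G_j$, only finitely many rounds are recorded. Indeed, the recorded labels are the answers of a winning strategy, so infinitely many rounds would produce a finite list that is not realizable. Hence $g_{j,n}$ equals some $g_j$ for all large $n$.

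Whenever the current filter gives a fresh block positive probability of being recorded, a further round is recorded almost surely. Thus, almost surely on $G_j$, a fresh block has probability zero of being a match for $g_j$ made of warnings at level $q_j$. Likewise, if two fresh observations had positive probability of being conflicting warnings at that level, $G_j$ would be a null event. The even-numbered observations are independent of the odd-numbered ones and contain countably many tuples. So, almost surely on $G_j$, they never refute $g_j$.

It follows that, almost surely, each fixed index is refuted for only finitely many $n$. Let $\eta<q_j<\Phi$. By Lemma \ref{lem:real} and the condition on $D_n$, the index $j$ is admitted for all large $n$. For all large $n$, no index up to $j$ is refuted. Then $\he_n\ge q_j>\eta$. \qed

\section{Two Lower Bounds}

In this appendix treatment is assigned by an independent fair coin, so it suffices to specify the law of $(X,Y(0),Y(1))$.

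\begin{lemma}[Traps]\label{lem:trap}
Let $(x_k,b_k,\pi_k)$ be an eluder sequence. Suppose that $(\cW_n)$ satisfies (R1) and (R3) and is not tolerant. Suppose also that (R2) holds or that the sequence is centered. Then no rule satisfies \eqref{eq:attain} for all $P\in\cP_{1/2}$ and $\epsilon>0$.
\end{lemma}
\begin{proof}
By (R1), $w_n(t;0,\eta)\le\eta$. So there are $c,\epsilon>0$, $\eta\in(0,1)$ and an infinite set $\mathcal N$ such that
\[
w_n(c/n;0,\eta)\le\eta-2\epsilon\qquad(n\in\mathcal N).
\]
Put $\eta_k=\eta-\epsilon+2^{-k}\epsilon$ for $k\ge0$. For each $k\ge1$, define two types of people. Both have $X=x_k$ and $Y(b_k)=\eta_k$. The \emph{safe} type, with law $Q_k$, has $Y(1-b_k)=\eta$. The \emph{fragile} type, with law $Q_k'$, has $Y(1-b_k)=0$.

Suppose that a rule satisfies \eqref{eq:attain}. We construct laws $P_k$ inductively, starting with $P_1=Q_1$. Each $P_k$ is a mixture of $Q_1,\dots,Q_k$ and $Q_1',\dots,Q_{k-1}'$ that gives $Q_k$ a weight $t_k>0$.

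Under $P_k$, the policy $\pi_k$ gives everyone at least $\eta_{k-1}$. Any policy with $\pi(x_k)=b_k$ has welfare at most $w_n(t_k;\eta_k,1)$, which tends to $\eta_k<\eta_{k-1}$. Hence the probability under $P_k$ that $\hp_n(x_k)\ne b_k$ tends to one. Choose $n_k\in\mathcal N$ at which this probability is at least $1/2$, with $n_1\ge16c$ and $n_k\ge2n_{k-1}$ for $k\ge2$. Set
\[
\lambda_k=\frac{4c}{n_k},\qquad P_{k+1}=(1-\lambda_k)P_k+\frac{\lambda_k}2\,(Q_k'+Q_{k+1}).
\]

We have $\sum_{j\ge k}\lambda_j\le2\lambda_k\le1/2$. So the laws $P_k$ converge in total variation to a law $P$, and $P\ge(1-2\lambda_k)P_k$ as measures. Under $P$, therefore,
\[
\PP\big(\hp_{n_k}(x_k)\ne b_k\big)\ge\tfrac12(1-8c/n_k)^{n_k}\ge\tfrac12e^{-16c}.
\]
The weight of $Q_k'$ in $P$ is at least $\lambda_k/4=c/n_k$, and no outcome exceeds $\eta$. On the displayed event, the rule's welfare is thus at most $w_{n_k}(c/n_k;0,\eta)\le\eta-2\epsilon$.

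It remains to bound the benchmark. If the sequence is centered, its center gives everyone at least $\eta-\epsilon$. In general,
\[
F_{\pi_{k+1}}((\eta-\epsilon)-)\le P(X\notin\{x_1,\dots,x_k\})\to0,
\]
so $\Phi(P)\ge\eta-\epsilon$, and Lemma \ref{lem:bench} applies under (R2). In either case $\mathrm{Reg}_{n_k}\ge\epsilon$ with probability at least $e^{-16c}/2$ for every $k$. This is a contradiction.
\end{proof}

The next lemma is a version of the random-branch argument of Bousquet et al.\ (2021).

\begin{lemma}[Random branch]\label{lem:tree}
Suppose that $\Pi$ has an infinite $\mathbf d$-tree. Let $1=n_1<n_2<\cdots$ satisfy
\[
p_t:=\frac{d_t}{4n_t}\le\frac{2^{-t}}{n_{t-1}}\qquad(t\ge2).
\]
There are laws $P_b\in\cP_{1/2}$, indexed by branches $b$, with binary outcomes and $\Phi(P_b)=1$, for which the following holds. If the labels in $b$ are independent fair coins, then for every rule and every $t\ge2$,
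\[
\PP\big(F_{\hp_{n_t}}(0)\ge p_t/8\big)\ge1/8.
\]
Consequently, for some fixed $b$, the upper limit of this probability as $t\to\infty$ is at least $1/8$.
\end{lemma}
\begin{proof}
Put $p_1=1-\sum_{t\ge2}p_t$. Draw a level $t$ with probability $p_t$ and a uniform coordinate $j\in[d_t]$. Let $X$ be the $j$th point of $x(b_{<t})$, and let $Y(a)=\one\{a=b_{t,j}\}$. This defines $P_b$. Some policy in $\Pi$ is correct on the first $t$ levels, for each $t$, so $\Phi(P_b)=1$.

The sampled levels and coordinates are independent of $b$. Fix $t\ge2$ and $j$. The probability that some one of $n_t$ draws falls at $(t,j)$ or at a deeper level is at most $1/4+n_t\sum_{u>t}p_u\le1/2$. If none does, $b_{t,j}$ is a fair coin independent of the sample and of $x(b_{<t})$. So the rule mislabels that point with probability at least $1/4$.

Let $U$ be the fraction of level-$t$ points that are mislabeled. Then $\E U\ge1/4$, so $\PP(U\ge1/8)\ge1/8$. Also $F_{\hp_{n_t}}(0)\ge p_tU$. The last claim follows from the reverse Fatou lemma.
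\end{proof}

\section{Proofs for Sections 4 and 5}

\subsection{Proof of Theorem \ref{thm:end}}\label{app:end}

The constant sequence $\cW_n=\operatorname{ess\,inf}$ satisfies (R1) and (R3) and is not tolerant. Lemma \ref{lem:trap} therefore gives (i)$\Rightarrow$(iii). A universally measurable empirical maximin rule exists by Assumption \ref{a:meas} and the Jankov--von Neumann selection theorem, so (ii)$\Rightarrow$(i).

Assume (iii). Fix $\pi^*\in\Pi$ and put $\eta=\W_0(\pi^*)$. Let $V_n$ be the set of policies in $\Pi$ that fit the warnings at level $\eta$ among $Z_1,\dots,Z_n$. Almost surely $\pi^*\in V_n$ for all $n$, and then $\hp_n\in V_n$ as well.

Each strict inclusion $V_n\subsetneq V_{n-1}$ supplies a point $X_n$ and a policy that disagrees with $\pi^*$ there but agrees with it at all earlier warnings. Infinitely many strict inclusions would give a centered eluder sequence. So $V_n$ is eventually constant.

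Now condition on $Z_1,\dots,Z_n$. If some $\pi\in V_n$ has $F_\pi(\eta-)>0$, then by \eqref{eq:id} a later warning removes it almost surely. Hence, almost surely, every member of the final set has $\W_0\ge\eta$. Apply this to a sequence of policies $\pi^*$ whose welfare tends to $\sup_\Pi\W_0$ to obtain (ii). \qed

\subsection{Proof of Theorem \ref{thm:tri}}\label{app:tri}

We first record a consequence of tolerance.

\begin{lemma}\label{lem:tol}
For each tolerant path there is a sequence $c_n\to\infty$ such that every floor-consistent rule with $n\rho_n=o(c_n)$ attains the path.
\end{lemma}
\begin{proof}
Choose increasing integers $M_c\ge c$ such that $w_n(c/n;0,q_j)\ge q_j-1/c$ for all $n\ge M_c$ and $j\le c$. For $n\ge M_1$, put $c_n=\max\{c:M_c\le n\}$. Then $w_n(c_n/n;0,q_j)\to q_j$ for every $j$.

Let $q_j<\Phi$. By floor consistency and Markov's inequality, $F_{\hp_n}(q_j-)\le c_n/n$ with probability tending to one. On that event $\cW_n(F_{\hp_n})\ge w_n(c_n/n;0,q_j)$. Lemma \ref{lem:bench} completes the proof.
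\end{proof}

\emph{Part (i).} The policies in an eluder sequence are distinct, so a finite class has no such sequence. For a finite class, $\Phi=\max_\Pi\W_0$. By (R1), $\cW_n(F_\pi)\ge\W_0(\pi)$. Theorem \ref{thm:end} and Lemma \ref{lem:bench} now show that an empirical maximin rule attains every path.

\emph{Part (ii), sufficiency.} Apply Theorem \ref{thm:gen} with $d_t=t$ and $D_n=\lceil\sqrt{c_n}\rceil$, and then Lemma \ref{lem:tol}. If $d=\VCL(\Pi)<\infty$, take $d_t\equiv D_n\equiv d+1$ instead. That rule does not depend on the path.

\emph{Part (ii), necessity.} Every infinite class has an eluder sequence. Start with $V_0=\Pi$. Given an infinite $V_{k-1}$, choose a point $x_k$ at which two of its members disagree. Choose $b_k$ so that $V_k=\{\pi\in V_{k-1}:\pi(x_k)=b_k\}$ is infinite, and choose $\pi_k\in V_{k-1}\setminus V_k$. Now apply Lemma \ref{lem:trap}.

\emph{Part (iii).} Put $n_1=d_1=1$. Given $n_{t-1}$, let $\bar p_t=2^{-t}/n_{t-1}$. By (R3), we can choose $n_t>n_{t-1}$ with $4n_t\bar p_t\ge1$ and $w_{n_t}(\bar p_t/16;0,1)\le1/2$. Put $d_t=\lfloor4n_t\bar p_t\rfloor$, so that $\bar p_t/2\le p_t\le\bar p_t$.

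The VCL tree contains an infinite $\mathbf d$-tree, so Lemma \ref{lem:tree} applies. Under each $P_b$ the benchmark equals $1$, by Lemma \ref{lem:bench}. On the event in Lemma \ref{lem:tree}, the rule's welfare is at most $1/2$. Hence some $P_b$ has $\limsup_t\PP(\mathrm{Reg}_{n_t}\ge1/2)\ge1/8$. \qed

\subsection{Proof of Theorem \ref{thm:inf}}\label{app:inf}

The existence claims follow from Theorem \ref{thm:gen}. In (i), take $d_t\equiv D_n\equiv d+1$. In (ii), take $d_t=t$ and $D_n=\lfloor\kappa nr_n/4\rfloor$.

For the lower bounds, fix a floor-consistent rule. Suppose there is an infinite tree with $d_t\equiv k$. Every infinite set of sample sizes contains a sequence $(n_t)_{t\ge2}$ that satisfies the condition of Lemma \ref{lem:tree}. Under a random branch, $\PP(\he_{n_t}=0)\to0$ by floor consistency and dominated convergence. Therefore
\[
\rho_{n_t}\ge\frac{k}{32n_t}\Big(\frac18-o(1)\Big).
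\]
Since the set of sample sizes was arbitrary, $\liminf_nn\rho_n\ge k/256$. This proves necessity in (ii).

Next, let $P^1$ have all potential outcomes equal to $1$, and let $P^0$ have them all equal to $0$. Evaluating the rule under $(1-1/n)P^1+(1/n)P^0$ gives
\[
n\rho_n\ge(1-1/n)^n\,\PP_{P^1}(\he_n>0)\to e^{-1}.
\]
Since $\max\{d/256,e^{-1}\}\ge(d+1)/512$, this completes (i).

For (iii), suppose that $\rho_n\to0$. By \eqref{eq:lb} and Markov's inequality, the rule attains $\alpha_n$-expected welfare with $\alpha_n=\min\{1,(\rho_n+1/n)^{1/2}\}$. This contradicts Theorem \ref{thm:tri}(iii). \qed

\section{Proofs for Section \ref{sec:proper}}\label{app:proper}

\subsection{Proof of Theorem \ref{thm:stable}}

Lemma \ref{lem:real} gives $\he_n\ge\Phi$. Let $\bar\eta$ be the floor computed from $n+1$ observations. The list $\{Z_i:Y_i<\bar\eta\}$ is realizable. If $\bar\eta<1$, the list $\{Z_i:Y_i\le\bar\eta\}$ is not. Together these lists have at most $2s$ marked entries. Deleting any other observation changes neither the floor nor the policy, so that observation is not an error. Inequality \eqref{eq:loo} gives the breach rate, and Lemma \ref{lem:tol} gives attainment.

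\emph{Linear rules.} If the two label classes cannot be strictly separated, then by Kirchberger's theorem the same holds for some sublist of at most $p+2$ entries. Mark those. If at most one label occurs, return the corresponding constant policy and mark one entry. For the empty list, return $0$.

Otherwise, write the labels as signs $\sigma_i$ and minimize $\|\beta\|^2/2$ subject to $\sigma_i(\beta_0+\beta'x_i)\ge1$. The solution is unique when both signs occur. By the Karush--Kuhn--Tucker conditions and Carath\'eodory's theorem, $(\beta,0)$ is a positive combination of at most $p+1$ vectors $\sigma_i(x_i,1)$ with active constraints. These include both signs. Mark them. They certify the same solution after any other entry is deleted.

\emph{Trees.} Constant policies have a stable solver of size $2$. Suppose that trees with at most $L-1$ successive splits have one of size $s$, and call them subtrees. For a coordinate $j$, let $c$ be the smallest sample value such that no subtree fits the entries with $x(j)\le c$. If there is no such value, a subtree fits the whole list, and we return the solver's output with its marks.

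Otherwise, split at $x(j)<c$ and run the solver on both sides. It succeeds on the left. If it fails on the right, no tree with root coordinate $j$ fits the list, because such a tree must send every entry with $x(j)\ge c$ to the right. Mark the entries that are marked for the three lists $\{x(j)\le c\}$, $\{x(j)<c\}$ and $\{x(j)\ge c\}$. Deleting any other entry preserves $c$ and both outputs.

Do this for every coordinate and return the first success, if any. At most $3ps$ entries are marked, and induction gives the size $2(3p)^L$. \qed

\subsection{Proof of Theorem \ref{thm:ewm}}

\emph{Part (i).} Let $(\hp_n,\tilde\eta)$ maximize $\widehat V$, and put
\[
N_\pi(\eta)=\#\{i:A_i=\pi(X_i),\,Y_i<\eta\}.
\]
By Lemma \ref{lem:real}, some $\pi\in\Pi$ has $\widehat V(\pi,\Phi)=\Phi$. Hence $\tilde\eta\ge\widehat V(\hp_n,\tilde\eta)\ge\Phi$.

Let $\Phi<\eta'\le1$. By \eqref{eq:id} and the uniform law of large numbers, $\inf_\pi N_\pi(\eta')\ge n\alpha_n$ with probability tending to one. Every $\widehat V(\pi,\cdot)$ is then strictly decreasing on $[\eta',1]$. Thus $\tilde\eta\to\Phi$ in probability. For $\eta<\Phi$, the inequality $\widehat V(\hp_n,\tilde\eta)\ge\Phi$ gives
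\[
\frac{2(\Phi-\eta)}{n\alpha_n}N_{\hp_n}(\eta)\le\tilde\eta-\Phi=o_P(1).
\]

The events $\{A=\pi(X),Y<\eta\}$, $\pi\in\Pi$, form a class of VC dimension at most $v=\VC(\Pi)$. The relative deviation inequality of Vapnik and Chervonenkis (Anthony and Shawe-Taylor, 1993) gives a universal $C$ such that, with probability at least $1-1/n$,
\[
P(A=\pi(X),Y<\eta)\le\frac{2N_\pi(\eta)}n+\frac{C(v+1)\log n}n\qquad\text{for all }\pi\in\Pi.
\]
So $F_{\hp_n}(\eta-)=o_P(\alpha_n)$. Inequality \eqref{eq:lb} and Lemma \ref{lem:bench} complete the proof of (i).

\medskip
For (ii) and (iii), fix $M\ge1$ such that $n\alpha_n\le M\log n$ infinitely often. We choose an increasing sequence $n_k$ among these sample sizes, with $n_0=1$, and put
\[
m_k=\lceil\sqrt{n_k}\,\rceil,\qquad u_k=\frac{\log n_k}{4n_k}\ge\frac{\alpha_{n_k}}{4M}.
\]
We use the following fact. Among at least $m_k-1$ disjoint events, each of probability at most $u_k$, the number missed by all $n_k$ draws tends to infinity in probability as $n_k\to\infty$. Its mean is at least of order $n_k^{1/4}$. Its variance is at most its mean, because the indicators are negatively correlated.

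\emph{Part (ii).} Take disjoint blocks $B_k\subset\{x_1,x_2,\dots\}$ of size $m_k$. Spread mass $p_k=4^{-k}/n_{k-1}$ uniformly over $B_k$, and put the remaining mass, at least $2/3$, on $x_0$. Let $Y(0)=1/2$ for everyone and $Y(1)=0$ at $x_0$. For $x\in B_k$, let $Y(1)\in\{0,1\}$ with $P(X=x,Y(1)=0)=u_k$.

Choose $n_k$ so large that $u_k\le p_k/(4m_k)$ and that a sample of size $n_k$ has the following properties with probability at least $1-1/k$.
\begin{enumerate}
\item[(a)] Each arm has at least $n_k\alpha_{n_k}$ observations at $x_0$.
\item[(b)] Every point of $B_1\cup\dots\cup B_{k-1}$ has a treated observation with outcome $0$.
\item[(c)] Some $x_j\in B_k$ has no such observation.
\item[(d)] Every $x\in B_k$ has $\sum_{i:X_i=x}(2A_i-1)Y_i>0$.
\end{enumerate}
Properties (a) and (b) follow from the law of large numbers, and (c) from the fact above. In (d), each draw contributes a mean of at least $p_k/(8m_k)$ and a variance of at most $p_k/m_k$, so Bernstein's inequality and a union bound apply. None of these bounds depends on the later choices. With probability at least $1-4^{-k}$, no later block is sampled.

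Suppose all these events occur. By (a), $\widehat V(\pi,\eta)\le1-\eta<1/2$ for $\eta>1/2$. Hence the maximum of $\widehat V$ is $1/2$. It is attained exactly by the policies that treat no point with an observed zero, and $\pi_j$ is one of them. The only sampled points that such a policy can treat lie in $B_k$. By (d), $\pi_j$ has a larger estimated mean than any policy that treats no sampled point. Mean tie-breaking therefore treats a point of $B_k$, and
\[
\W_{\alpha_{n_k}}(\hp_{n_k})\le\tfrac12\big(1-\tfrac1{4M}\big)
\]
for large $k$. The policies $\pi_i$ with $i\to\infty$ show that $\Phi\ge1/2$. So regret is at least $1/(8M)$ with probability tending to one along $n_k$.

\emph{Part (iii).} Let $\cX$ consist of the finite sequences $(s_1,\dots,s_t)$ with $s_u\in[u]$, including the empty sequence. For each infinite sequence $s$ of this kind, let $\pi_s$ treat exactly the prefixes of $s$. No policy treats two incomparable points, and none treats a point without its prefixes. So this class has VC dimension one.

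Choose $n_k$ so that $m_k\ge m_{k-1}+2$ and $m_ku_k\le4^{-k}/n_{k-1}$. Define $P_s$ as follows. At stage $k$, put mass $u_k$ on $(s_1,\dots,s_{m_k-1})$, and on each of its $m_k-1$ one-step extensions that are not prefixes of $s$. Put the remaining mass on the empty sequence, and let $Y(a)=\one\{a=\pi_s(X)\}$. Then $\pi_s$ has welfare $1$. If $s'$ differs from $s$ within the first $m_k$ coordinates, $\pi_{s'}$ gives outcome $0$ to a mass of at least $u_k$. Its regret at sample size $n_k$ is then at least $1/(4M)$.

Draw the coordinates of $s$ independently and uniformly. With probability tending to one, $n_k$ draws contain nothing from later stages. Given such a sample and $s_1,\dots,s_{m_k-1}$, the coordinate $s_{m_k}$ is uniform over the unsampled extensions. Their number tends to infinity in probability. So any rule with values in the class has regret at least $1/(4M)$ with probability tending to one. By the reverse Fatou lemma, it fails to attain the path under some fixed $P_s$. \qed

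\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Ai, C., Wu, Z. and Zhang, Z. (2026). Data-automated policy learning for nonlinear welfare. arXiv:2606.01659.
\item Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with applications. \emph{Discrete Applied Mathematics} 47, 207--217.
\item Auer, P. and Ortner, R. (2007). A new PAC bound for intersection-closed concept classes. \emph{Machine Learning} 66, 151--163.
\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27, 1115--1122.
\item Blum, L. and Blum, M. (1975). Toward a mathematical theory of inductive inference. \emph{Information and Control} 28, 125--155.
\item Bousquet, O., Hanneke, S., Moran, S. and Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. \emph{Conference on Learning Theory}.
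\item Bousquet, O., Hanneke, S., Moran, S., van Handel, R. and Yehudayoff, A. (2021). A theory of universal learning. \emph{Symposium on Theory of Computing}. Full version: arXiv:2011.04483.
\item Bousquet, O., Hanneke, S., Moran, S., Shafer, J. and Tolstikhin, I. (2023). Fine-grained distribution-dependent learning curves. \emph{Conference on Learning Theory}.
\item Calafiore, G. and Campi, M. C. (2005). Uncertain convex programs: randomized solutions and confidence levels. \emph{Mathematical Programming} 102, 25--46.
\item Chernozhukov, V. (2005). Extremal quantile regression. \emph{Annals of Statistics} 33, 806--839.
\item Fan, Y., Qi, Y. and Xu, G. (2025). Policy learning with $\alpha$-expected welfare. arXiv:2505.00256.
\item Hanneke, S. and Xu, M. (2024). Universal rates of empirical risk minimization. \emph{Advances in Neural Information Processing Systems}.
\item Haussler, D., Littlestone, N. and Warmuth, M. K. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation} 115, 248--292.
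\item Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86, 591--616.
\item Kitagawa, T. and Tetenov, A. (2021). Equality-minded treatment choice. \emph{Journal of Business \& Economic Statistics} 39, 561--574.
\item Qi, Z., Pang, J.-S. and Liu, Y. (2023). On robustness of individualized decision rules. \emph{Journal of the American Statistical Association} 118, 2143--2157.
\item Rawls, J. (2001). \emph{Justice as Fairness: A Restatement}. Harvard University Press.
\item Terschuur, J. (2025). Locally robust policy learning: inequality, inequality of opportunity and intergenerational mobility. arXiv:2502.13868.
\item Wan, Y., Li, Y. and Wu, X. (2026). Pessimistic offline policy learning under general risk functionals: a distributional approach. arXiv:2605.15620.
\item Wang, L., Zhou, Y., Song, R. and Sherwood, B. (2018). Quantile-optimal treatment regimes. \emph{Journal of the American Statistical Association} 113, 1243--1254.
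\item Wilks, S. S. (1941). Determination of sample sizes for setting tolerance limits. \emph{Annals of Mathematical Statistics} 12, 91--96.
\end{list}

\end{document}
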